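# Counting function and capacity of wide multi-layer networks with learning errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, among all $N$-tuples of points of $\mathbf{R}^n$ in general position, those on the moment curve are asymptotically the hardest to memorise. The networks are multilayer perceptrons with $h$ threshold units in the first hidden layer, where $h/\log(2n)\to\infty$ and the later layers are unrestricted. The result holds for the exponential growth rate of the number of dichotomies learnable with any given number of errors. It also holds for the expected learning error on independent labels, with any fixed distribution on a finite alphabet and any fixed loss. It follows that Cover's capacity at error rate $\epsilon<1/2$ is $(\alpha(\epsilon)+o(1))nh$, where

$$\frac1{\alpha(\epsilon)}=\max_{j=1,2,\dots}\Big(\frac1{j+1}-\frac{2\epsilon}{j}\Big).$$

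This gives 2, 6, 12 and 20 patterns per first-layer weight at error rates $0$, $1/6$, $1/4$ and $3/10$. If also $n\to\infty$, these values are attained by networks with $(1+o(1))nh$ weights in all. The proof gives every tuple in general position a random ordering in which it imitates the moment curve.

## 1 Introduction

Cover's Function Counting Theorem [4] states that a single neuron implements $C(N,n)=2\sum_{i\le n}\binom{N-1}{i}$ dichotomies of any $N$ points in general position in $\mathbf{R}^n$. For multilayer networks the number depends on the points [12]. Kowalczyk [8, 9] computed it on an open set of tuples containing those on the moment curve, obtaining $C(N,nh)$ for networks with $h$ threshold units in the first hidden layer. Together with the constructions of Baum [2] and Sakurai [15], this places Cover's capacity between $nh+1$ and $2(nh+1)$.

The paper [8] leaves two questions. The first is whether its special tuples give a lower bound on the counting function of all the others. The second is how capacity governs the learning error, the first term in Vapnik's estimate of the generalisation error. A network used above its capacity must make errors, and a count of perfectly implemented dichotomies does not say how many.

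Little seems to be known about this for arbitrary points in general position. Memorising about $nh$ patterns and guessing the rest gives a capacity of about $nh/(1-2\epsilon)$ at error rate $\epsilon$. The replica calculation of Gardner and Derrida [6] treats errors for random inputs. The memorisation theorems of Vershynin [16] and Rajput et al. [13] concern separated inputs and orders of magnitude. For a single neuron, the comparison with the moment curve in the presence of errors is Gale dual to Roudneff's conjecture [14] and its $k$-neighborly version [7]. We know of no earlier sharp result for multilayer networks at a positive error rate that covers all tuples in general position.

We answer both questions asymptotically, for wide networks. On the moment curve, $h$ hidden units do exactly what $nh$ thresholds do on a line. Our main result is that every tuple in general position can be put in a random order in which almost the same is possible. The order is chosen without looking at the labels. The comparison therefore applies simultaneously to all error rates, losses and label distributions. No separation or distributional assumption is made about the points.

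The results need $h$ to be large compared with $\log(2n)$, and they use more than one hidden layer. They do not cover a single neuron or networks with a single hidden layer.

## 2 Results

### 2.1 Assumptions and notation

A *multilayer perceptron* is a feedforward network whose $n$ inputs feed only a first hidden layer of $h$ threshold units. The rest of the network is unrestricted. We write $\mathcal{GP}(n,N)$ for the set of tuples $\vec x=(x_1,\dots,x_N)$ in which any $n+1$ or fewer points are affinely independent.

A *labelling* of $\vec x$ is a word $y=(y_1,\dots,y_N)$ over any alphabet. A *dichotomy* is a binary labelling. A *transition* of $y$ is an index $i$ with $y_i\ne y_{i+1}$, and $\tau(y)$ is the number of transitions.

A unit *separates* two points if its outputs on them differ. Let $h^*(\vec x,y)$ be the least number of threshold units such that any two points with different labels are separated by one of them. Then $y$ can be implemented by a multilayer perceptron if and only if $h^*(\vec x,y)\le h$. For sufficiency, use a second hidden layer with one AND unit for each first-layer output vector that occurs.

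The *wide limit* is any sequence of pairs $(n,h)$ with $h/\log(2n)\to\infty$. The dimension $n$ may be bounded or unbounded. All $o(1)$ terms are uniform in $\vec x$.

**Example** [8, 15]. Let $\vec p_N$ consist of the points $(t,t^2,\dots,t^n)$ for $t=1,\dots,N$. Let $\mathcal C\subset\mathcal{GP}(n,N)$ be the set of tuples for which the vectors $(1,x_{i_0}),\dots,(1,x_{i_n})$ have positive determinant whenever $i_0<\dots<i_n$. This set is open and contains $\vec p_N$.

For $\vec x\in\mathcal C$, Cramer's rule shows that the affine dependence among any $n+2$ of the points has alternating signs. No threshold unit can alternate on such points, so each unit separates at most $n$ consecutive pairs. Hence

$$h^*(\vec x,y)\ge\tau(y)/n\qquad(\vec x\in\mathcal C).\tag{1}$$

A polynomial of degree $n$ can have any $n$ prescribed roots. So the words implementable on $\vec p_N$ are exactly those with $\tau(y)\le nh$. $\square$

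We shall also use the following observation. Repeatedly merging a shortest run with a neighbouring run reduces a word with at most $d$ transitions to one with at most $d'$, and changes at most $(d-d')N/(d'+1)$ letters. In particular, for fixed $0<\eta\le1/3$ and large $nh$,

$$\tau(y)\le nh\ \Longrightarrow\ \text{some } y' \text{ with }\tau(y')\le(1-\eta)nh\text{ differs from }y\text{ in at most }2\eta N\text{ places.}\tag{2}$$

### 2.2 Every tuple in general position imitates the moment curve

For a permutation $\pi$ write $\pi\vec x=(x_{\pi(1)},\dots,x_{\pi(N)})$. Our main result is a converse to (1).

**Theorem 1** *There is an absolute constant $K$ with the following property. Let $\vec x\in\mathcal{GP}(n,N)$ and $s=N/n\ge2$. There is a random permutation $\pi$, whose distribution depends only on $\vec x$, such that for every word $y$ of length $N$, over any alphabet,*

$$\mathbf E\Big(h^*(\pi\vec x,y)-\frac{\tau(y)}n-\log_2n\Big)_+\le\frac{Ks}{(\ln s)^{1/3}}.$$

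The term $\log_2n$ cannot be omitted, since $2n$ different labels require at least $\log_2(2n)$ units. We shall use the theorem in the following form.

**Corollary 2** *Fix $A>0$ and $0<\eta<1$. In the wide limit, uniformly over $N\le Anh$, $\vec x\in\mathcal{GP}(n,N)$ and words with $\tau(y)\le(1-\eta)nh$, we have $h^*(\pi\vec x,y)\le h$ with probability $1-o(1)$.*

**Proof.** For $2\le s\le Ah$, both $\log_2n$ and $s(\ln s)^{-1/3}$ are $o(h)$, so Markov's inequality applies. For $N<2n$, take any $\pi$ and use (3) below. $\square$

The idea of Theorem 1 is to divide the points into small cells and to order each cell by rotating a hyperplane through it. A transition then asks for a particular cut of a cell. One hyperplane can pass through $n$ cells, but it will usually not cut them in the ways asked for. We must group the requested cuts so that almost all of them are made, $n$ at a time.

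Three lemmas are needed. In the first two, all points belong to a fixed tuple in general position. The first is the halving method of Boland and Urrutia [3].

**Lemma 3** *Given $B$ disjoint sets of points and an integer $d\ge0$, at most $2^dB/n+d$ units divide each set $Q$ into $2^d$ parts, of sizes $\lfloor|Q|/2^d\rfloor$ or $\lceil|Q|/2^d\rceil$, and separate any two points in different parts of $Q$.*

**Proof.** The discrete ham sandwich theorem [11, Section 3.1] states that for $n$ disjoint finite sets whose union is in general position, some hyperplane has exactly $\lfloor|Q|/2\rfloor$ points of each set $Q$ strictly on each side. After a small translation, it halves these sets as evenly as possible. Round $i=0,\dots,d-1$ has $2^iB$ sets to halve and uses at most $\lceil2^iB/n\rceil$ units. $\square$

In particular, for every labelling,

$$h^*(\vec x,y)\le2N/n+\log_2N+1.\tag{3}$$

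**Lemma 4** *Let $P$ be a set of $m\ge2$ points and $S$ a set of $n-1$ other points. There is a cyclic order on $P$ with the following property. If $a_1,\dots,a_m$ is this order, read from any starting point, then there are $\sigma_1,\dots,\sigma_m\in\{-1,1\}^P$ such that:*

*(i) on $P\setminus\{a_t\}$, $\sigma_t$ is the sign vector of the hyperplane through $S\cup\{a_t\}$, suitably oriented;*

*(ii) $\sigma_1(a_i)\sigma_t(a_i)=-1$ if and only if $i<t$.*

**Proof.** The affine functions vanishing on $S$ form a plane. Choose a basis $\ell,\ell'$ and put $\ell_\phi=\ell\cos\phi+\ell'\sin\phi$. By general position, each $a\in P$ is a zero of $\ell_\phi$ for exactly one angle modulo $180^\circ$, and different points give different angles. These angles define the cyclic order.

Starting from $a_1$, choose representatives $\phi_1<\dots<\phi_m<\phi_1+180^\circ$. Then $\ell_\phi(a_i)=c_i\sin(\phi-\phi_i)$ with $c_i\ne0$. Define $\sigma_t(a_i)=\operatorname{sgn}c_i$ for $i<t$, and $\sigma_t(a_i)=-\operatorname{sgn}c_i$ for $i\ge t$. Both assertions follow. $\square$

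The third lemma does the grouping, and contains no geometry. Its proof combines Marton's sequential coupling [10] with an averaging argument of the soft-covering type [17]. It is related to the spread lemma of [1], which finds most of one member of a family inside a random set. Here we need to cover almost all of a random list.

Let $\mathcal V$ be finite and let $\mathcal H$ be a distribution on $\mathcal V^n$ whose $n$ marginals all equal $\nu$. Call the elements of its support *rows*. For a list $u\in\mathcal V^{Mn}$, let $\Delta(u)$ be the minimum, over choices of $M$ rows, of the number of indices $i$ for which $u_i$ occurs in none of them. Write $D$ for relative entropy, with natural logarithms.

**Lemma 5** *If $D(\mathcal H\,\|\,\nu^{\otimes n})\le\kappa n$, $M\ge2$, and $u_1,\dots,u_{Mn}$ are independent with law $\nu$, then*

$$\mathbf E\,\Delta(u)\le\frac{2\kappa+4}{\ln M}\,Mn.$$

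**Proof.** We may assume that $\nu$ is positive on $\mathcal V$. Draw $M$ independent rows from $\mathcal H$. Independently, draw a uniformly random word $b_1,\dots,b_{Mn}$ in which each of $1,\dots,M$ occurs $n$ times. Let $v_t$ be the first unread entry of row $b_t$. Thus $v$ is a shuffle of the rows.

Suppose that $b_1,v_1,\dots,b_t,v_t$ are known and that $k_b$ entries of row $b$ have been read. Then $v_{t+1}$ has law

$$\mu_t=\sum_bp_b\nu_b,\qquad p_b=\frac{n-k_b}{Mn-t},$$

where $\nu_b$ is the conditional law of the next entry of row $b$ given its read entries. Exhausted rows are omitted.

Using fresh randomness, generate $u_{t+1}$ by a maximal coupling of $\mu_t$ and $\nu$. Its conditional law given the entire past is $\nu$, so the $u_t$ are independent with law $\nu$. Moreover $\Delta(u)\le\#\{t:u_t\ne v_t\}$. With $f_b(w)=\nu_b(w)/\nu(w)$,

$$\mathbf P(u_{t+1}\ne v_{t+1})=\frac12\sum_{w\in\mathcal V}\nu(w)\,\mathbf E\Big|\sum_bp_b\big(f_b(w)-1\big)\Big|.\tag{4}$$

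Condition on $b_1,\dots,b_t$. For fixed $w$, the variables $f_b(w)$ are now independent and nonnegative, with mean 1. Put $R=\sqrt M$ and write $f_b=f_b'+f_b''$, where $f_b''=f_b\mathbf 1_{\{f_b>R\}}$. Since $\mathbf E(f_b')^2\le R$,

$$\mathbf E\Big|\sum_bp_b(f_b'-\mathbf Ef_b')\Big|\le\Big(R\sum_bp_b^2\Big)^{1/2}\le\Big(\frac{Rn}{Mn-t}\Big)^{1/2}.$$

For the other part, let $I_k$ be the expected relative entropy, with respect to $\nu$, of the conditional law of entry $k+1$ of a row given its first $k$ entries. The chain rule gives $\sum_{k<n}I_k\le\kappa n$. Since $f\mathbf 1_{\{f>R\}}\le(f\ln f+1)/\ln R$ for all $f\ge0$,

$$\sum_w\nu(w)\,\mathbf E\Big|\sum_bp_b(f_b''-\mathbf Ef_b'')\Big|\le\frac2{\ln R}\sum_bp_b(I_{k_b}+1).$$

Remove the conditioning and sum (4) over $t$. The quantity $\sum_bp_bI_{k_b}$ is the conditional expectation of $I_k$ for the entry read at step $t+1$. Every entry of every row is read once, so these expectations add up to $M\sum_kI_k$. Therefore

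$$\mathbf E\,\Delta(u)\le Mn\Big(\sqrt{R/M}+\frac{\kappa+1}{\ln R}\Big).$$

Finally, $\ln R=\frac12\ln M$ and $\sqrt{R/M}=M^{-1/4}\le2/\ln M$. $\square$

**Proof of Theorem 1.** For $s<8$ the theorem follows from (3). Let $m_0\ge2$ be an integer with $4m_0\le s$, to be chosen at the end. Let $L$ be the largest power of two not exceeding $N/m_0$, and put $m=\lfloor N/L\rfloor$. Then

$$m_0\le m<2m_0,\qquad n\le\frac N{2m}\le L\le\frac Nm.$$

*Step 1: cells.* By Lemma 3, at most $L/n+\log_2L$ units divide the points into $L$ parts of size $m$ or $m+1$. Set aside one *spare* point from each part of size $m+1$. The remaining $L$ sets of size $m$ are the *cells*.

Any $n$ or fewer points lie in a thin slab containing no other point of the tuple, as in [2]. So at most $2(L/n+1)$ further units separate each spare point from the rest of its part. It remains to separate differently labelled points within each cell.

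*Step 2: the random ordering.* Independently for each cell $P$, choose $n-1$ other cells uniformly without replacement, and a uniform point in each. Call the resulting set $S_P$. Order $P$ by Lemma 4, applied to $S_P$, from an independent uniform starting point.

Now list the cells in an independent uniformly random order, with the spare points at the end. This defines $\pi$.

*Step 3: the cuts supplied by a random hyperplane.* If a hyperplane contains exactly one point of a cell $P$, define its *trace* on $P$ to consist of $P$ and its sign vector on $P$, up to an overall sign. There are at most $Lm2^{m-2}$ traces.

Choose an ordered list of $n$ distinct cells uniformly, and a uniform point in each. The hyperplane through these $n$ points contains no other point of the tuple. Let $\mathcal H$ be the law of the list of its traces on the chosen cells.

All marginals of $\mathcal H$ are the same law $\nu$. Under $\nu$ the cell $P$ is uniform. Given $P$, the trace is that of the hyperplane through $S_P\cup\{a\}$, with $a$ uniform in $P$ and independent of $S_P$. Denote this conditional law by $\nu_P$.

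A row determines the $n$ chosen points. Hence the entropy of $\mathcal H$ is at least

$$\ln\big(L(L-1)\cdots(L-n+1)\,m^n\big)\ge n\ln(Lm/e).$$

The entropy of $\nu$ is at most $\ln(Lm2^{m-2})$. Consequently

$$D(\mathcal H\,\|\,\nu^{\otimes n})\le n\big(1+(m-2)\ln2\big)\le mn.\tag{5}$$

*Step 4: the cuts requested by a word.* Fix $y$ and divide its first $Lm$ letters into consecutive blocks of length $m$. Block $i$ labels the $i$-th cell in the random order. Call $(i,t)$ a *request* if $t=1$, or if $2\le t\le m$ and letters $t-1$ and $t$ of block $i$ differ. The set of requests is deterministic, and its size is at most $\min(N,\tau(y)+L)$.

A unit *serves* $(i,t)$ if its sign vector on the $i$-th cell is $\pm\sigma_t$, in the notation of Lemma 4.

Suppose that all requests of a cell are served. If $a_j$ and $a_{j'}$ have different labels, with $j<j'$, then there is a request $(i,t)$ with $j<t\le j'$. By Lemma 4(ii), $\sigma_1\sigma_t$ takes different values at these two points. So one of the units serving $(i,1)$ and $(i,t)$ separates them.

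Associate with $(i,t)$ the trace on its cell $P$ of the hyperplane through $S_P\cup\{a_t\}$. The starting point was uniform, so $a_t$ is uniform in $P$ and independent of $S_P$. This trace therefore has law $\nu_P$. For fixed $t$, the traces of different cells are independent.

*Step 5: serving the requests.* Put $M=\lceil\sqrt s\,\rceil$. For each $t$, divide the requests $(i,t)$ deterministically into *pools* of exactly $Mn$ requests and a remainder of fewer than $Mn$.

The cells of a pool form a uniform sample without replacement. We can obtain its traces from $Mn$ independent draws from $\nu$, by redrawing from the unused cells whenever a cell is repeated. The expected number of redrawn entries is at most $(Mn)^2/(2L)$, and changing one entry changes $\Delta$ by at most one. By Lemma 5 and (5), we can choose $M$ rows so that the expected number of traces of the pool that they miss is at most

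$$Mn\Big(\frac{2m+4}{\ln M}+\frac{Mn}{2L}\Big).$$

Each chosen row comes from a hyperplane through $n$ affinely independent points, in $n$ different cells. A small perturbation gives these points any prescribed signs and preserves all other signs. The pool has at most one request in each cell. So, by Lemma 4(i), one unit serves all the requests of the pool whose traces occur in that row.

Doing this for every pool uses at most $(\tau(y)+L)/n$ units. Let $B$ be the number of cells that have an unserved request, including the requests in the remainders. Since $m\ge2$ and $N/(2L)\le m$,

$$\mathbf EB\le N\Big(\frac{2m+4}{\ln M}+\frac{Mn}{2L}\Big)+mMn\le\frac{4mN}{\ln M}+2mMn.$$

*Step 6: completion.* By Lemma 3, at most $2mB/n+m$ more units separate all pairs of points within each of these $B$ cells. Any two differently labelled points are now separated. Adding up the units, and using $L/n\le s/m$, gives

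$$h^*(\pi\vec x,y)-\frac{\tau(y)}n-\log_2n\le\frac{4s}m+\log_2s+m+2+\frac{2mB}n.$$

The right side is nonnegative, and $\mathbf E(2mB/n)\le16m^2s/\ln s+8m^2\sqrt s$. Its expectation is therefore

$$O\Big(\frac sm+\frac{m^2s}{\ln s}\Big),\tag{6}$$

with an absolute constant. Take $m_0=\lceil(\ln s)^{1/3}\rceil$, which is admissible for $s\ge8$. $\square$

### 2.3 The counting function and the learning error

Let $C_h^k(\vec x)$ be the number of dichotomies of $\vec x$ that a multilayer perceptron can learn with at most $k$ errors. Let $C^k(N,d)$ be the number of binary words within Hamming distance $k$ of a word with at most $d$ transitions. Thus $C^0(N,d)=C(N,d)$ is Cover's number.

By the Example, $C_h^k(\vec x)\le C^k(N,nh)$ on $\mathcal C$, with equality at $\vec p_N$. No tuple in general position has an exponentially smaller count.

**Theorem 6** *In the wide limit, uniformly in $N$ and $k$,*

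$$\min_{\vec x\in\mathcal{GP}(n,N)}\frac1N\log_2C_h^k(\vec x)=\frac1N\log_2C^k(N,nh)+o(1).$$

**Proof.** Only the lower bound needs proof. If $N\le nh/4$, then eventually every dichotomy is implementable, by (3). Passing to subsequences, we may assume that $N\to\infty$ and that $N/(nh)$ is either bounded or tends to infinity. Write $V(r)=\sum_{i\le r}\binom Ni$.

Suppose that $N/(nh)$ is bounded, and fix $0<\eta<1/4$. For each word $y$ counted by $C^k(N,(1-\eta)nh)$, choose a word $z$ within distance $k$ of it with $\tau(z)\le(1-\eta)nh$. By Corollary 2, $z$ is implementable on $\pi\vec x$ with probability $1-o(1)$. Reordering does not change the counting function, so averaging over $\pi$ gives

$$C_h^k(\vec x)\ge(1-o(1))\,C^k(N,(1-\eta)nh).$$

Now let $y$ be within distance $k$ of a word $z$ with $\tau(z)\le nh$, and obtain $z'$ from $z$ by (2). The sum $y+z+z'$ modulo 2 is within $k$ of $z'$ and within $2\eta N$ of $y$. Hence

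$$C^k(N,nh)\le V(2\eta N)\,C^k(N,(1-\eta)nh).$$

Take logarithms, pass to the limit, and let $\eta\to0$.

If $N/(nh)\to\infty$, then $C^k(N,nh)\le C(N,nh)V(k)=2^{o(N)}V(k)$. A constant output already gives $C_h^k(\vec x)\ge V(k)$. $\square$

Next fix a distribution on a finite alphabet $\mathcal Y$ and a loss $\rho:\mathcal Y\times\mathcal Y\to[0,1]$. Let $Y_1,\dots,Y_N$ be independent labels with this distribution. The least achievable *learning error* is

$$E_L(\vec x,Y)=\min\Big\{\frac1N\sum_i\rho(Y_i,z_i)\ :\ z\in\mathcal Y^N,\ h^*(\vec x,z)\le h\Big\}.$$

**Theorem 7** *In the wide limit, uniformly in $N$,*

$$\max_{\vec x\in\mathcal{GP}(n,N)}\mathbf E\,E_L(\vec x,Y)=\mathbf E\,E_L(\vec p_N,Y)+o(1).$$

**Proof.** Again we may pass to subsequences. Suppose first that $N/(nh)$ is bounded, and fix $0<\eta\le1/3$. Draw $\pi$ independently of $Y$. The word $Y'=(Y_{\pi(1)},\dots,Y_{\pi(N)})$ has the law of $Y$ and is independent of $\pi$.

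By (2), there is a word $z$, depending only on $Y'$, with $\tau(z)\le(1-\eta)nh$ and average loss at most $E_L(\vec p_N,Y')+2\eta$. Conditionally on $Y'$, Corollary 2 shows that $z$ is implementable on $\pi\vec x$ with probability $1-o(1)$. Thus

$$\mathbf E\,E_L(\vec x,Y)\le\mathbf E\,E_L(\vec p_N,Y)+2\eta+o(1).$$

Let $\eta\to0$.

If $N/(nh)\to\infty$, only $e^{o(N)}$ words have at most $nh$ transitions. Hoeffding's inequality and a union bound give

$$\mathbf E\,E_L(\vec p_N,Y)\ge\min_{c\in\mathcal Y}\mathbf E\rho(Y_1,c)-o(1).$$

A constant output attains this minimum on every tuple. $\square$

### 2.4 The learning error on the moment curve

For random dichotomies the remaining problem is one-dimensional and can be solved explicitly. For $\beta>0$ put

$$\psi(\beta)=\max_{j=0,1,2,\dots}\frac j2\Big(\frac1{j+1}-\beta\Big).$$

The next lemma is essentially the ground-state calculation for an Ising chain in a random binary field (cf. [5]). We include a proof for completeness.

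**Lemma 8** *Let $y_1,y_2,\dots$ be independent fair signs, and fix $\beta>0$. The least fraction of $y_1,\dots,y_N$ that must be changed to leave at most $\beta N$ transitions tends to $\psi(\beta)$ in probability.*

**Proof.** Fix $j\ge1$ and define a walk on $\{0,\dots,j\}$ by

$$w_0=0,\qquad w_t=\min\big(j,\max(0,w_{t-1}+y_t)\big).$$

Let $g_t=y_t-(w_t-w_{t-1})$ be the overflow. The walk has uniform stationary distribution, so $N^{-1}\sum_{t\le N}|g_t|\to1/(j+1)$ almost surely.

For any sign word $z$, the sum of $z_t(w_t-w_{t-1})$ over a run of $z$ is at most $j$. Hence

$$\sum_{t\le N}y_tz_t\le j(\tau(z)+1)+\sum_{t\le N}|g_t|.\tag{7}$$

The fraction of disagreements is $\frac12(1-N^{-1}\sum y_tz_t)$. If $\tau(z)\le\beta N$, it is therefore at least $\frac j2(\frac1{j+1}-\beta)-o(1)$. This proves the lower bound.

For the upper bound, put $z_t=1$ if the sequence $w_t,w_{t+1},\dots$ visits $j$ before it visits $0$, and $z_t=-1$ otherwise. Then $z_tg_t=|g_t|$. During each run of $z$ other than the first and last, the walk moves from one endpoint to the other in the direction of that run. So (7) is an equality up to $O(j)$.

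The transitions of $z$ correspond to the passages of the walk between its endpoints. A passage has mean duration $\sum_{i=0}^{j-1}2(i+1)=j(j+1)$. Thus $\tau(z)/N\to\beta_j=1/(j(j+1))$, and the fraction of disagreements tends to

$$\frac j2\Big(\frac1{j+1}-\beta_j\Big)=\frac{j-1}{2(j+1)}.$$

Terms $j$ and $j-1$ in the definition of $\psi$ differ by $(\beta_j-\beta)/2$. So the value just found is $\psi(\beta_j)$, the function $\psi$ is linear between consecutive $\beta_j$, and it vanishes for $\beta\ge\beta_1=1/2$. Intermediate values of $\beta$ are obtained by using two consecutive values of $j$ on two segments of the word. An excess of $o(N)$ transitions is removed by merging runs, at a cost of $o(N)$ further changes. $\square$

## 3 Discussion

### 3.1 Cover's capacity at a given error rate

Draw the points independently from any continuous density on $\mathbf{R}^n$. Extending the definition in [8], let $Cap_\epsilon(n,h)$ be the largest $N$ for which, with probability 1, at least half of the dichotomies can be learned with at most $\epsilon N$ errors.

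**Theorem 9** *For fixed $0\le\epsilon<1/2$, in the wide limit,*

$$\frac{Cap_\epsilon(n,h)}{nh}\to\alpha(\epsilon),\qquad\text{where}\quad\frac1{\alpha(\epsilon)}=\max_{j\ge1}\Big(\frac1{j+1}-\frac{2\epsilon}j\Big).$$

*If $N=\lfloor\alpha nh\rfloor$ with fixed $0<\alpha<\alpha(\epsilon)$, then a fraction $1-o(1)$ of the dichotomies of every tuple in general position can be learned with at most $\epsilon N$ errors.*

**Proof.** By definition, $\psi(\beta)\le\epsilon$ if and only if $\beta\ge1/\alpha(\epsilon)$. Also $\psi$ is strictly decreasing on $(0,1/2]$.

For $\alpha<\alpha(\epsilon)$, choose $\beta$ strictly between $1/\alpha(\epsilon)$ and $1/\alpha$. With probability $1-o(1)$, a random word is within $\epsilon N$ of a word with at most $\beta N$ transitions. For $\epsilon>0$ this is Lemma 8. For $\epsilon=0$ it is the law of large numbers, since then $\beta>1/2$. Apply Corollary 2 with $1-\eta=\alpha\beta$, conditioning on the reordered labels as in Theorem 7. This proves the second assertion. A random tuple is in general position with probability 1, so it also gives the lower bound on $Cap_\epsilon$.

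For $\alpha>\alpha(\epsilon)$ we have $\psi(1/\alpha)>\epsilon$. By (1) and Lemma 8, the fraction of learnable dichotomies on $\mathcal C$ is $o(1)$, uniformly in $N\ge\alpha nh$. The set $\mathcal C$ has positive probability: it is open and contains a translated, rescaled copy of $\vec p_N$ inside a ball where the density is positive. $\square$

Some values are shown below. The function $1/\alpha(\epsilon)$ is linear between consecutive entries.

| Error rate $\epsilon$ | $0$ | $1/6$ | $1/4$ | $3/10$ | $1/3$ | $\frac{j-1}{2(j+1)}$ |
|---|---|---|---|---|---|---|
| Patterns per first-layer weight | 2 | 6 | 12 | 20 | 30 | $j(j+1)$ |

For $\epsilon\le1/6$ we have $\alpha(\epsilon)=2/(1-4\epsilon)$. With $k=\epsilon N$ errors this reads $N\sim2nh+4k$. Each tolerated error thus buys four more patterns, twice what is obtained by guessing additional labels. As $\epsilon\to1/2$, we have $\alpha(\epsilon)\sim(1/2-\epsilon)^{-2}$.

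The same proof treats biased and multi-class labels. If the labels are independent with fixed probabilities $q_c$, not concentrated on one class, then $\tau(Y)/N\to1-\sum_cq_c^2$. In the wide limit, the largest number of patterns stored without error with probability at least $1/2$, on every tuple in general position, is therefore

$$(1+o(1))\,\frac{nh}{1-\sum_cq_c^2}.$$

### 3.2 Capacity per synaptic weight

So far the later layers have been unrestricted. In high dimension they need only a vanishing share of the weights.

**Proposition 10** *Suppose that $n\to\infty$ in the wide limit, and let $N=\lfloor\alpha nh\rfloor$ with fixed $0<\alpha<\alpha(\epsilon)$. The second assertion of Theorem 9 holds for one architecture, depending only on $n,h,N$, with $(1+o(1))nh$ weights and biases. Its later layers consist of threshold and linear units, and its connections may skip layers.*

**Proof.** In the proof of Theorem 1 take $m_0=\lceil\min(\sqrt n,(\ln s)^{1/3})\rceil$. The bound (6) is still $o(h)$.

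The halving in Step 1 is a binary tree, in which the first-layer unit used at each node can be fixed in advance. The indicators of its $L$ parts are computed by AND units with $O(L)$ connections.

Within one part, the required label is a function of at most $m+2$ first-layer outputs. Two of these identify the spare point. At most $m$ serve the requests of the cell, or separate its points in Step 6. Encode the indices of these units, together with the truth table of the function, as an integer with $O(m\log h+2^m)$ binary digits. Use this integer as the weight from the indicator of the part to one common linear unit.

A chain of threshold and linear units extracts the digits, with $O(1)$ connections per digit. Then $m+2$ multiplexers, with $O(h)$ connections each, select the required first-layer outputs. A last multiplexer, with $O(2^m)$ connections, reads the truth table. The total beyond the first layer is $O(L+mh+2^m)=o(nh)$. $\square$

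### 3.3 A relation to generalisation

For fair signs and the zero-one loss, $1-2\,\mathbf E\,E_L(\vec x,Y)$ is the empirical Rademacher complexity of the networks on $\vec x$. Fix $\alpha>0$ and let $N=\lfloor\alpha nh\rfloor$. By Theorem 7 and Lemma 8, its minimum over tuples in general position tends, in the wide limit, to

$$\min_{j=0,1,2,\dots}\Big(\frac1{j+1}+\frac j\alpha\Big).$$

For large $\alpha$ this is $2/\sqrt\alpha+O(1/\alpha)$. Kowalczyk [8] asked for generalisation estimates expressed through capacity. The formula gives the least value that the complexity term of a Rademacher estimate can take on inputs in general position.

The comparison also applies to learning itself. A possibly randomised learner is given $\vec x$ and the labels of $t$ uniformly chosen points, and must label all $N$ points. Let $\mathcal R(\vec x,h,t)$ be the minimax expected error rate when the target is a dichotomy implementable with $h$ first-layer units.

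**Corollary 11** *Fix $A>0$ and $0<\eta<1$. In the wide limit, uniformly over $t\le N\le Anh$ and $\vec x\in\mathcal{GP}(n,N)$,*

$$\mathcal R(\vec x,h,t)\ge\mathcal R(\vec p_N,\lfloor(1-\eta)h\rfloor,t)-o(1).$$

**Proof.** To learn on $\vec p_N$, draw $\pi$, identify its $i$-th point with $x_{\pi(i)}$, and run a minimax learner for $\vec x$. By (1) and Corollary 2, the transferred target is implementable with $h$ units with probability $1-o(1)$. $\square$

In this sense the tuples that are hardest to memorise are also the easiest to generalise on.

### 3.4 Open problems

Our construction uses the later layers to determine the cell of an input and to select the units relevant to that cell. We do not know whether Theorem 9 holds for a single hidden layer, or for a parity machine.

Identifying the cells costs about $\log_2n$ units. The method therefore says nothing when $h=O(\log n)$. In particular, we have not determined whether a single neuron attains the curve $\psi$ on every tuple in general position as $n\to\infty$.

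Finally, the error term in Theorem 1 decreases slowly, and we have no reason to think that the exponent $1/3$ is optimal.
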